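# Wide recurrent neural networks with small weights learn Markov models in order of memory length

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammer and Tiňo (2003) proved that a recurrent network with small weights behaves like a definite memory machine, and conjectured that this bias guides and benefits training. We prove a form of this conjecture for wide tanh networks over a fixed finite alphabet. The network has $n$ neurons, Gaussian initial weights and recurrent gain $g=n^{-\gamma}$, where $0<\gamma<1/2$. All weights are trained on the cross-entropy by full-batch gradient descent with small steps. With probability tending to one, simultaneously for all training sets and sequence lengths, the predictions on contexts which are not too rare pass through the maximum likelihood Markov models of orders $2,3,\ldots,\lceil 1/(2\gamma)\rceil$. Order $k$ appears at time $g^{-2(k-2)}$, up to logarithmic factors. Unless $1/(2\gamma)$ is an integer, the list is complete: weights of the initial size cannot express any higher order. Early stopping therefore gives a distribution independent error bound. In contrast, a wide network with large constant gain fits long random training sequences while its predictions on new sequences stay almost unchanged.

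## 1 Introduction

A recurrent network which is trained to predict the next symbol tends to use recent symbols first and older ones later. This was observed for simple recurrent networks (Servan-Schreiber, Cleeremans, McClelland, 1991) and again for language models, whose early predictions resemble low order Markov models (Karpathy, Johnson, Fei-Fei, 2015; Chang and Bergen, 2022).

One proposed explanation is the initialization. Small recurrent weights make the transition function a contraction, so that states are organized by their recent history (Tiňo, Čerňanský, Beňušková, 2004). Hammer and Tiňo (2003) showed that such networks can be approximated by definite memory machines and can simulate them. They argued that training explores these machines first, and left open whether small initial weights improve the generalization of trained networks. Their theorems concern a function class. They do not say which of its members a training algorithm finds, or when.

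Later work addresses parts of this question. Miller and Hardt (2019) show that gradient descent on a stable network is close to gradient descent on a truncated one, without identifying what either learns. Allen-Zhu and Li (2019) and Cayci and Eryilmaz (2024) give learning guarantees for wide networks and certain classes of targets. A preference for short memory is known for linear networks (Emami et al., 2021; Li et al., 2021), whose dynamics from small weights have also been studied (Vastola and Rajan, 2026). Linear networks, however, cannot represent general Markov models. For simplified transformers, lower order estimators are known to be near-stationary points of the loss (Varre, Yüce, Flammarion, 2025). We know of no earlier proof that training a nonlinear recurrent network passes through the successive Markov estimators.

We give such a proof for tanh networks of width $n$ whose initial recurrent weights have standard deviation $g/\sqrt n$, with $g=n^{-\gamma}$ and $0<\gamma<1/2$. Let $2\le k\le\lceil1/(2\gamma)\rceil$, and let a context $w$ of length $k$ have relative frequency $p_k(w)$ in the training set. At training time $t$, on any sequence whose most recent symbols are $w$, the prediction differs from the empirical distribution after $w$ by at most

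$$\frac{1}{p_k(w)\,g^{k-2}\sqrt t}+g^{k-1}\sqrt t$$

times a power of $\log n$. This holds with high probability for $1\le t\le n^{1-\epsilon}g^2$. The first term says when order $k$ has been learned, and the second says how long older symbols stay irrelevant. Unless $1/(2\gamma)$ is an integer, the last order reached is exactly the memory length which the contraction argument of Hammer and Tiňo allows for weights of this size.

The weights move little relative to their initial size, as in lazy training (Jacot, Gabriel, Hongler, 2018; Chizat, Oyallon, Bach, 2019). It is also a known idea that separated groups of kernel eigenvalues (Barthelmé and Usevich, 2021) produce stages of learning (Ghosh, Mei, Yu, 2022). But the usual bound on the linearization error is of order $t/\sqrt n$. For small $\gamma$ it becomes void after about half of the stages. We therefore do not replace the network by its linearization. We construct a norm, adapted to the random weights, in which the contribution of each context to the gradient is controlled relative to its own size.

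Section 2 defines the models. Section 3 shows that the gradient is graded by memory length, and Section 4 derives the course of training. Section 5 compares generalization from small and large initial weights.

## 2 Markov models and recurrent networks

Fix a finite alphabet $\Sigma$ with at least two symbols. In a sequence $s=[x_1,\ldots,x_\ell]$, the entry $x_1$ is the most recent one. The truncation $T_k(s)$ keeps the first $\min(k,\ell)$ entries. We write $w\preceq s$ if $w=T_k(s)$ for some $1\le k\le\ell$, and $w^-$ for $w$ without its oldest entry.

A training set is a finite list of pairs $(s,o)$, where $s$ is a nonempty sequence and $o\in\Sigma$ is the next symbol. For example, it may list all positions of one text. Its empirical distribution is denoted by $p$.

**Definition 2.1** *Let $p_k(w)$ be the probability under $p$ that $T_k(s)=w$. If it is positive, let $p_k(o|w)$ be the conditional probability of the next symbol $o$. These conditional probabilities form the* maximum likelihood Markov model *of order $k$. Its cross-entropy on the training set is denoted by $H_k$.*

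**Definition 2.2** *A* recurrent network *of width $n$ has parameters $\theta=(c,W,a)$, where $W\in\mathbb R^{n\times n}$ and $c_o,a_u\in\mathbb R^n$ for $o,u\in\Sigma$. It computes*

$$y([\,])=0,\qquad y([x_1,\ldots,x_\ell])=\tanh\big(a_{x_1}+Wy([x_2,\ldots,x_\ell])\big),$$

$$f_o(s)=c_o^Ty(s),\qquad P_\theta(o|s)=\frac{\exp f_o(s)}{\sum_{o'}\exp f_{o'}(s)}.$$

*At the* initialization $\theta_0$ with gain $g$, *all entries are independent centered Gaussians, of variance $1$ in $a$, $1/n$ in $c$, and $g^2/n$ in $W$.* Training *with step size $\lambda$ is the iteration*

$$\theta_{j+1}=\theta_j-\frac\lambda n\nabla L(\theta_j),\qquad L(\theta)=E_{(s,o)\sim p}[-\log P_\theta(o|s)].$$

*The* time *of step $j$ is $t=\lambda j$.*

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the spectral norm. Except in Theorem 5.2, we fix $\gamma\in(0,1/2)$ and put

$$g=n^{-\gamma},\qquad k^*=\lceil 1/(2\gamma)\rceil .$$

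The meaning of $k^*$ comes from Lemma 3.2 of Hammer and Tiňo (2003), which takes the following form here.

**Lemma 2.3** *Assume $1/(2\gamma)$ is not an integer. There is $\beta>0$ such that all networks with $|c_o|\le n^\beta$ and $|W|_{\rm op}\le n^\beta g$ satisfy $|f_o(s)-f_o(T_{k^*}(s))|\le n^{-\beta}$ for all $s$ and $o$.*

**Proof.** States have length at most $\sqrt n$ and $\tanh$ is $1$-Lipschitz. Hence

$$|y(s)-y(T_k(s))|\le\sqrt n\,|W|_{\rm op}^k. \tag{1}$$

The difference in question is thus at most $n^{1/2-\gamma k^*+(k^*+1)\beta}$, and $\gamma k^*>1/2$. □

So the memory cannot exceed $k^*$ until the weights have grown by a power of $n$. We will show that training reaches $k^*$ before they have changed appreciably.

## 3 The gradient is graded by memory length

Fix $\epsilon\in(0,1-2\gamma)$ and put $K=\lceil2/\gamma\rceil+1$, so that $g^{K-1}\le n^{-2}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $X$ is bounded by $(\log n)^AY$ for large $n$, where $A$ depends only on $\Sigma,\gamma,\epsilon$. The lemmas of this section hold on an event which concerns only $\theta_0$ and whose probability tends to one.

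At the initialization, write

$$W=gV,\qquad \hat c_o=\sqrt n\,c_o,\qquad h_u=\tanh(a_u),\qquad D_u=\operatorname{diag}(\tanh'(a_u)).$$

By standard Gaussian bounds we may assume that $|V|_{\rm op}\le3$, that $|c_o|\le2$, and that the entries of $\hat c_o$ are bounded by $\log n$.

Neither of the usual norms suits the network. Componentwise products $x\odot y$ behave badly in the normalized Euclidean norm, and $V$ is large in the maximum norm. The next lemma provides a norm which handles both. Its moment estimate is a tree expansion of the kind used for message passing algorithms (Bayati, Lelarge, Montanari, 2015).

**Lemma 3.1** *Let $\Lambda=(\log n)^2$. There is a subspace $\mathcal A\subseteq\mathbb C^n$ which contains the all-ones vector $\mathbf 1$ and all $h_u,\hat c_o$, and which is closed under $\odot$, $V$ and $V^T$. It carries a norm with $\|\mathbf 1\|=1$, $\|h_u\|\le\Lambda$, $\|\hat c_o\|\le\Lambda\log n$, and*

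$$\max_i|x_i|\le\|x\|,\qquad \|x\odot y\|\le\|x\|\,\|y\|,\qquad \|Vx\|,\ \|V^Tx\|\le\Lambda\|x\|.$$

**Proof.** Condition on $a$ and $c$. Consider rooted trees whose edges are labelled by the $J=2|\Sigma|+2$ matrices $V$, $V^T$, $\operatorname{diag}(h_u)$, $\operatorname{diag}(\hat c_o/\log n)$. There are at most $(4J)^r$ such trees with $r$ edges. Assign the vector $\mathbf 1$ to the one-vertex tree. To any other tree $T$ assign the componentwise product $x_T$ of the vectors $Mx_{T'}$, where $M$ labels an edge at the root and $T'$ is the subtree below it. If $T$ has $r$ edges, call $\Lambda^{-r}x_T$ an *atom*. We claim that all entries of all atoms are bounded by $1$.

Let $q=\lceil\log n\rceil$ and $r\ge1$. The $2q$-th componentwise power of $x_T$ belongs to the tree formed by joining $2q$ copies of $T$ at the root. Contract its diagonal edges, whose factors are bounded by $1$. There remain $2m\le2qr$ Gaussian edges. An entry of the power is a sum over assignments of indices to the non-root vertices.

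Apply Wick's formula. Each pairing of the edges has weight $n^{-m}$ and identifies the endpoints of paired edges. The resulting graph is connected and has at most $m$ edges, so at most $m$ indices remain free. Each pairing therefore contributes at most $1$ in absolute value, and

$$E\,(x_T)_i^{2q}\le(2qr)^{qr}.$$

By Markov's inequality, $|(x_T)_i|>(e\sqrt{2qr})^r$ has probability at most $n^{-2r}$. The sum of these probabilities over all $i$ and $T$ tends to zero. Put $R=\lceil\log_2n\rceil$. Since $e\sqrt{4qR}\le\Lambda/2$, we may assume that atoms with $r\le2R$ edges have entries bounded by $2^{-r}$.

Next, all atoms with $r\ge R$ edges have Euclidean length at most $1$. For $r\le2R$ this follows from the bound on the entries. For $r>2R$ we use induction. If the root has one child, the atom is obtained from an atom with $r-1$ edges by a matrix of spectral norm at most $3/\Lambda$. Otherwise it is the product of two smaller atoms. One of them has at least $R$ edges, and the other has entries bounded by $1$. This proves the claim.

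Let $\mathcal A$ be the span of the atoms. Define $\|x\|$ as the infimum of the sum of the absolute coefficients over all representations of $x$ by atoms. The claim gives $\max_i|x_i|\le\|x\|$. The other properties hold because the atoms are closed under products and under multiplication by $M/\Lambda$ for every label $M$. □

We next show that different contexts give independent directions. Put $\langle x,y\rangle=x^Ty/n$, and for $w=[x_1,\ldots,x_k]$ define forward and backward vectors

$$F_w=D_{x_1}V\cdots D_{x_{k-1}}Vh_{x_k},\qquad B_{o,w}=D_{x_k}V^T\cdots D_{x_2}V^TD_{x_1}\hat c_o .$$

**Lemma 3.2** *The families $(F_w)$ and $(B_{o,w})$, with $1\le|w|\le K$, have Gram matrices with respect to $\langle\cdot,\cdot\rangle$ whose eigenvalues are bounded below by a positive constant.*

**Proof.** All these vectors have bounded norm with respect to $\langle\cdot,\cdot\rangle$. The matrix $(\operatorname{tr}(D_uD_v)/n)_{u,v}$ converges in probability to a matrix $\Gamma$. This is the second moment matrix of independent nonconstant random variables, so it is positive definite.

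The Gram matrix of the $h_u$ tends to a positive multiple of the identity. Suppose that the $F_w$ with $|w|\le m$ have the lower bound $\kappa$, and denote their span by $S_m$. We use Gaussian conditioning as in Bolthausen (2014). Condition on $a$ and on the successively revealed vectors $VF_w$ with $|w|<m$. This determines all $F_w$ with $|w|\le m$ and leaves the law of $V$ on $S_{m-1}^\perp$ unchanged.

For $|w|=m$ let $F_w^\perp$ be the component of $F_w$ in $S_{m-1}^\perp$. The Gram matrix $C$ of these components has eigenvalues at least $\kappa$. The vectors $Z_w=VF_w^\perp$ are jointly Gaussian, independent across coordinates, with covariance $C$ in each coordinate. Hence the Gram matrix of the vectors $D_uZ_w$ is $\Gamma\otimes C+o(1)$ in probability.

Each new vector $D_uVF_w$ equals $D_uZ_w$ plus a known vector. The known vectors and $S_m$ span a space of bounded dimension, so the projection of $D_uZ_w$ onto it has expected squared norm $O(1/n)$. The components of the new vectors orthogonal to $S_m$ therefore have a Gram matrix bounded below by $\kappa\lambda_{\min}(\Gamma)/2$. The enlarged Gram matrix has bounded entries and a determinant bounded away from zero, which completes the induction.

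The same induction with $V^T$ applies to the backward vectors. It starts from the vectors $D_u\hat c_o$, whose Gram matrix tends to $\Gamma\otimes I$. □

We extend the norm to changes of the parameters. For a matrix $U$, let $\|U\|$ be the infimum of $\sum_i\|b_i\|\|y_i\|$ over the representations $U=\sum_ib_iy_i^T/n$ with $b_i,y_i\in\mathcal A$. Then $U$ and $U^T$ act on $\mathcal A$ with operator norm at most $\|U\|$. For $\xi=(c,U,a)$ put

$$\|\xi\|=\sqrt n\sum_o\|c_o\|+\|U\|+\sqrt n\sum_u\|a_u\|.$$

This is a norm on the subspace where it is defined, and $|\xi|\le\|\xi\|$. Let $\mathcal B$ be the complex ball $\|\theta-\theta_0\|\le g$, and let $\mathcal B'$ be the set of real $\theta$ with $\|\theta-\theta_0\|\le n^{-\epsilon/4}g$. If $\Psi$ is holomorphic and bounded in norm by $S$ on $\mathcal B$, Cauchy's estimate gives

$$\|\Psi(\theta')-\Psi(\theta)\|\le2S\,\|\theta'-\theta\|/g\qquad(\theta,\theta'\in\mathcal B'). \tag{2}$$

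Define the normalized gradient and the contribution of a context by

$$G_\theta(s,o)=n^{-1/2}\nabla_\theta f_o(s),\qquad \Delta_\theta(w,o)=G_\theta(w,o)-G_\theta(w^-,o).$$

Then $G_\theta(s,o)=\sum_{w\preceq s}\Delta_\theta(w,o)$. Put $d(w)=\max(|w|-2,0)$. For a real array $m(w,o)$ indexed by $1\le|w|\le K$ and $o\in\Sigma$, let

$$|m|_g^2=\sum_{w,o}g^{2d(w)}m(w,o)^2.$$

**Lemma 3.3** *The maps $\theta\mapsto G_\theta(s,o)$ are holomorphic on $\mathcal B$, and the following hold.*

*(a) For $\theta\in\mathcal B$, all $s$, and $1\le k\le K$,*
$$\|G_\theta(s,o)\|\lesssim1,\qquad \|G_\theta(s,o)-G_\theta(T_k(s),o)\|\lesssim g^{k-1}.$$

*(b) For $\theta\in\mathcal B$, $\ \|\sum m(w,o)\Delta_\theta(w,o)\|\lesssim|m|_g$.*

*(c) For $\theta\in\mathcal B'$, $\ |m|_g\lesssim|\sum m(w,o)\Delta_\theta(w,o)|$.*

**Proof.** Let $\theta=(c,W,a)\in\mathcal B$. We first bound the gradient at $(c,\zeta W,a)$ for all complex $\zeta$ with $|\zeta|\le Z:=1/(64\Lambda^3g)$. The matrices $\zeta W$ and $\zeta W^T$ act on $\mathcal A$ with norm at most $2\Lambda gZ=1/(32\Lambda^2)$.

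Let $a_u^0$ be the initial value of $a_u$. If $\|z\|\le1/(8\Lambda)$, the power series of $\tanh$ gives $\|\tanh z\|\le1/(4\Lambda)$. A geometric series then shows that

$$\tanh(a_u^0+z)=\frac{h_u+\tanh z}{\mathbf 1+h_u\odot\tanh z}$$

lies in $\mathcal A$ and has norm at most $2\Lambda$. Since $\|a_u-a_u^0\|\le1/(16\Lambda)$, induction on the length shows that all states are holomorphic in the parameters and have norm at most $2\Lambda$.

Put $y_j=y([x_j,\ldots,x_\ell])$ and $y_{\ell+1}=0$. Backpropagation uses the vectors

$$b_1=(\mathbf 1-y_1\odot y_1)\odot\sqrt n\,c_o,\qquad b_{j+1}=(\mathbf 1-y_{j+1}\odot y_{j+1})\odot\zeta W^Tb_j .$$

The components of $G$ belonging to $c_o$, to the recurrent matrix, and to $a_u$ are

$$\frac{y_1}{\sqrt n},\qquad \frac1n\sum_jb_jy_{j+1}^T,\qquad \frac1n\sum_{j:\,x_j=u}b_j. \tag{3}$$

We have $\|b_1\|\lesssim1$ and $\|b_{j+1}\|\le\frac5{32}\|b_j\|$. Thus $\|G\|\lesssim1$, uniformly in $s$ and $\zeta$.

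Now let $w=[x_1,\ldots,x_k]$. By induction on $k$, the Taylor series of $f_o(w)-f_o(w^-)$ in the recurrent matrix starts with the term of degree $k-1$,

$$c_o^T\operatorname{diag}(\tanh'a_{x_1})\,W\cdots\operatorname{diag}(\tanh'a_{x_{k-1}})\,W\tanh(a_{x_k}). \tag{4}$$

Hence the function $\zeta\mapsto\Delta_{(c,\zeta W,a)}(w,o)$ vanishes to order at least $d(w)$ at zero. Its $r$-th Taylor coefficient has norm $\tilde O(1)Z^{-r}$, uniformly in $r$ and $w$. Evaluating at $\zeta=1$ gives $\|\Delta_\theta(w,o)\|\lesssim Z^{-d(w)}$ for all $w$. Since $1/Z\lesssim g$ and $K$ is fixed, this proves (b). Summing over the contexts of $s$ longer than $k$ proves (a).

For (c), let $|w|\le K$. The Taylor coefficients beyond the one of order $d(w)$ contribute $\tilde O(g^{d(w)+1})$. By (2), the coefficient of order $d(w)$ varies by $\tilde O(g^{d(w)}n^{-\epsilon/4})$ on $\mathcal B'$. Differentiating (4) at $\theta_0$, we obtain

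$$g^{-d(w)}\Delta_\theta(w,o)=M(w,o)+o(1)$$

uniformly on $\mathcal B'$. Here $M([u],o)$ has only the $c_o$-component $h_u/\sqrt n$; the $a_u$-component is $\tilde O(n^{-1/2})$ by (3) and belongs to the error. For $k\ge2$, $M(w,o)$ has only the matrix component

$$\frac1n\sum_{j=1}^{k-1}B_{o,[x_1,\ldots,x_j]}\,F_{[x_{j+1},\ldots,x_k]}^T .$$

The Frobenius Gram matrix of the matrices $BF^T/n$ is the tensor product of the two Gram matrices of Lemma 3.2. Different $(w,o)$ use disjoint sets of pairs $(B,F)$. So the Gram matrix of the $M(w,o)$ is bounded below by a positive constant. Its size is fixed, so the errors $o(1)$ preserve such a bound. □

**Lemma 3.4** *At the initialization, $|f_o(s)-f_o(T_k(s))|\lesssim g^k$ for all $s$ and $0\le k\le k^*$. In particular, $L(\theta_0)\lesssim1$ for every training set.*

**Proof.** Given $W$ and $a$, the difference is a centered Gaussian with standard deviation at most $(3g)^k$, by (1). This settles the finitely many $s$ of length at most $K$. Replacing a longer $s$ by $T_K(s)$ changes $f_o(s)$ by at most $2\sqrt n(3g)^K\lesssim n^{-3/2}\le g^k$. The case $k=0$ bounds the outputs, and hence the loss. □

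## 4 Gradient descent visits the Markov models in turn

From now on the argument is deterministic, and all bounds are uniform in the training set. We separate the dependence of the gradient on the prediction errors from its dependence on $G$. Put

$$\Phi(\theta,\theta')=E_{(s,o')\sim p}\sum_o\big(P_\theta(o|s)-1_{o=o'}\big)\,G_{\theta'}(s,o),$$

$$v(\theta)=\Phi(\theta,\theta)=n^{-1/2}\nabla L(\theta),\qquad \nu(\theta)=|v(\theta)|+n^{-2}.$$

The total prediction error on a context is

$$m_\theta(w,o)=E_{(s,o')\sim p}\Big[1_{w\preceq s}\big(P_\theta(o|s)-1_{o=o'}\big)\Big].$$

By Lemma 3.3(a), $\Phi(\theta,\theta')$ differs from $\sum_{|w|\le K,\,o}m_\theta(w,o)\Delta_{\theta'}(w,o)$ by $\tilde O(n^{-2})$. Parts (c) and (b) therefore give, for $\theta\in\mathcal B'$ and $\theta'\in\mathcal B$,

$$|m_\theta|_g\lesssim\nu(\theta),\qquad \|\Phi(\theta,\theta')\|\lesssim\nu(\theta)\lesssim1. \tag{5}$$

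The second estimate is the essential one. With the errors frozen, a gradient which is small at one point is small on the whole ball. As a result, a training step acts almost as it would on a convex loss.

**Lemma 4.1** *Assume $0<\lambda\le(\log n)^{-A}$ for a sufficiently large constant $A$. Assume $\theta$ and $\theta^+=\theta-\lambda n^{-1/2}v(\theta)$ lie in $\mathcal B'$, and put $\delta=\|\theta^+-\theta\|/g$. Then*

$$\nu(\theta^+)\le(1+\tilde O(\delta))\,\nu(\theta),\qquad L(\theta^+)\le L(\theta)-\frac\lambda8\nu(\theta)^2+\frac\lambda2n^{-4}.$$

**Proof.** Write $v=v(\theta)$ and $\nu=\nu(\theta)$. By (5),

$$\delta\lesssim\frac{\lambda\nu}{g\sqrt n}\lesssim\lambda. \tag{6}$$

Split the change of the gradient as

$$v(\theta^+)-v=\big[\Phi(\theta^+,\theta^+)-\Phi(\theta,\theta^+)\big]+\big[\Phi(\theta,\theta^+)-\Phi(\theta,\theta)\big].$$

The second bracket is $\tilde O(\delta\nu)$, by (2) and (5).

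For the first bracket, let $G_s$ be the matrix with rows $G_\theta(s,o)$. It varies by $\tilde O(\delta)$ along the step, by (2). The outputs on $s$ thus change by $-\lambda G_sv+\tilde O(\lambda\delta\nu)$. The predictions change by $S_s$ times this vector, where $S_s$ is an average of Jacobians of the softmax function. The matrix $S_s$ is positive semidefinite with norm at most $1$. Consequently

$$v(\theta^+)=(I-\lambda Q)v+\tilde O(\delta\nu),\qquad Q=E_p\big[G_s^TS_sG_s\big].$$

The matrix $Q$ is positive semidefinite and $|Q|_{\rm op}\lesssim1$. For large $A$ we have $|I-\lambda Q|_{\rm op}\le1$, which proves the first assertion.

Together with (6), the same formula gives $|v(\theta^+)-v|\le\nu/2$ for large $A$. This also applies to every shorter step. Integrating along the step yields

$$L(\theta^+)-L(\theta)\le-\lambda|v|\big(|v|-\nu/2\big)=-\frac\lambda2|v|\big(|v|-n^{-2}\big).$$

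Finally, $|v|(|v|-n^{-2})\ge\nu^2/4-n^{-4}$. □

**Theorem 4.2** *Fix $\Sigma$, $\gamma\in(0,1/2)$ and $\epsilon\in(0,1-2\gamma)$, and let $g=n^{-\gamma}$. There is a constant $A$ such that the following holds with probability tending to one over the initialization. For every training set, every step size $0<\lambda\le(\log n)^{-A}$, every step $j$ with*

$$1\le t=\lambda j\le n^{1-\epsilon}g^2,$$

*every $2\le k\le k^*$, and every sequence $s$ whose context $w=T_k(s)$ has $p_k(w)>0$,*

$$\max_o\big|P_{\theta_j}(o|s)-p_k(o|w)\big|\le(\log n)^A\left(\frac1{p_k(w)\,g^{k-2}\sqrt t}+g^{k-1}\sqrt t\right). \tag{7}$$

*Moreover, $|\theta_j-\theta_0|\le n^{-\epsilon/4}g$.*

**Proof.** Write $\nu_i=\nu(\theta_i)$ and $\delta_i=\|\theta_{i+1}-\theta_i\|/g$.

*The iterates stay in $\mathcal B'$.* Suppose $\theta_0,\ldots,\theta_j\in\mathcal B'$ and $t=\lambda j\le n^{1-\epsilon}g^2$. Since $L\ge0$, Lemmas 3.4 and 4.1 give

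$$\sum_{i<j}\lambda\nu_i^2\le8L(\theta_0)+4tn^{-4}\lesssim1,\qquad\text{hence}\qquad\sum_{i<j}\lambda\nu_i\lesssim\sqrt t \tag{8}$$

by the Cauchy–Schwarz inequality. By (6),

$$\sum_{i<j}\delta_i\lesssim\frac{\sqrt t}{g\sqrt n}\le n^{-\epsilon/2}. \tag{9}$$

Estimate (5) at $\theta_j$ also gives $\delta_j\lesssim1/(g\sqrt n)\le n^{-\epsilon/2}$. The implied factors do not depend on $j$. For large $n$ the sum of $\delta_0,\ldots,\delta_j$ is therefore below $n^{-\epsilon/4}$, so $\theta_{j+1}\in\mathcal B'$. This completes the induction and proves the last assertion.

*Contexts of length at most $k$ are fitted.* By (9) and Lemma 4.1, $\nu_j\le2\nu_i$ for all $i<j$. Then (8) gives $t\nu_j^2\lesssim1$, and (5) gives

$$|m_{\theta_j}(w',o)|\lesssim\frac1{g^{k-2}\sqrt t}\qquad(|w'|\le k).$$

If $|w|=k$, the indicator of $T_k(s')=w$ is $1_{w\preceq s'}$. If $|w|<k$, we subtract from $1_{w\preceq s'}$ the indicators of the $|\Sigma|$ extensions of $w$ by one older symbol. In either case,

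$$\Big|E_p\big[P_{\theta_j}(o|s')\ \big|\ T_k(s')=w\big]-p_k(o|w)\Big|\lesssim\frac1{p_k(w)\,g^{k-2}\sqrt t}. \tag{10}$$

*Older symbols have little influence.* By Lemma 3.3(a), step $i$ changes $f_o(s)-f_o(T_k(s))$ by $\tilde O(g^{k-1}\lambda\nu_i)$. By Lemma 3.4 and (8), at step $j$ we have

$$|f_o(s)-f_o(T_k(s))|\lesssim g^k+g^{k-1}\sqrt t\lesssim g^{k-1}\sqrt t$$

for all $s$. The softmax function is Lipschitz. Hence the predictions on any two sequences with context $w$ differ by $\tilde O(g^{k-1}\sqrt t)$. Together with (10), this proves (7). □

The sequence $s$ need not occur in the training set and may be longer than all training sequences. The required width depends on the data only through the frequency of the context under consideration.

**Corollary 4.3** *Fix a training set and a non-integer $\tau$ with $0<\tau<1/(2\gamma)-1$, and put $k=\lfloor\tau\rfloor+2$. Stop the training of Theorem 4.2 at the first time $t\ge g^{-2\tau}$. As $n\to\infty$, the predictions converge in probability to the maximum likelihood Markov model of order $k$, uniformly on all sequences whose context occurs in the training set. The training loss converges in probability to $H_k$.*

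**Proof.** For small $\epsilon$ this time lies in the range of Theorem 4.2. The two terms in (7) are of order $g^{\tau-k+2}$ and $g^{k-1-\tau}$, and both exponents are positive. The loss converges because $p_k(o|T_k(s))>0$ for every training pair. □

As $\tau$ increases, $k$ runs through $2,\ldots,k^*$. By Lemma 2.3, weights of this size admit no further order when $1/(2\gamma)$ is not an integer. For example, for $\gamma=1/9$ the network passes through the orders $2,3,4,5$, with changes near the times $n^{2/9}$, $n^{4/9}$ and $n^{2/3}$. Order $6$ requires weights which are larger by a power of $n$.

## 5 Learnability

Although the network has more than $n^2$ trained parameters, at each stage it generalizes like a table of frequencies.

**Corollary 5.1** *Let $\tau$, $k$ and the training be as in Corollary 4.3. Draw $N$ training pairs independently from an arbitrary distribution $\mu$ whose sequences have length at least $k$. Let $\mu_k(o|w)$ be the conditional probability of $o$ given $T_k(s)=w$. For an independent test sequence $s$, the trained network satisfies*

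$$E\sum_o\big(P_\theta(o|s)-\mu_k(o|T_k(s))\big)^2\le\frac{3|\Sigma|^k}N+o(1)$$

*as $n\to\infty$ with $N$ fixed, uniformly in $\mu$.*

**Proof.** An observed context has frequency at least $1/N$. By (7) we may replace the network by $p_k$ on observed contexts, at a uniform cost $o(1)$.

Let a context have probability $\pi$ and occur $X$ times. Given $X>0$, its empirical distribution has expected squared error at most $1/X$. Moreover,

$$\pi E[1_{X>0}/X]\le2\pi E[1/(X+1)]\le2/N.$$

The case $X=0$ contributes at most $2\pi(1-\pi)^N\le1/N$. Now sum over the $|\Sigma|^k$ contexts. □

This bound does not depend on the lengths of the sequences. Large initial weights behave differently. The mechanism is the one which Xiao, Pennington and Schoenholz (2020) identified in deep feedforward networks.

We use the known limit of the tangent kernel of a recurrent network (Yang, 2020; Alemohammad et al., 2021). In our scaling it reads as follows. Fix $g$ and two sequences $s,s'$ of length $\ell$, and put $C_{\ell+1}=0$. For $i=\ell,\ldots,1$, let $(z,z')$ be centered Gaussian with variances $1+g^2C_{i+1}(s,s)$ and covariance $1_{x_i=x_i'}+g^2C_{i+1}(s,s')$, and set

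$$C_i(s,s')=E[\tanh z\,\tanh z'],\qquad \dot C_i(s,s')=E[\tanh'z\,\tanh'z'].$$

The diagonal values depend only on $i$ and $\ell$. As $n\to\infty$, the scalar product of $G_{\theta_0}(s,o)$ and $G_{\theta_0}(s',o')$ converges in probability to $1_{o=o'}\Theta(s,s')$, where

$$\Theta=C_1+\sum_{j=1}^{\ell-1}g^{2(j-1)}\,\dot C_1\cdots\dot C_j\,C_{j+1}.$$

**Theorem 5.2** *There is $g_0$ with the following property. Fix a gain $g\ge g_0$, a sample size $N$ and $\beta>0$, and then a sufficiently large length $\ell$. Draw $N$ training sequences and a test sequence $s_0$ independently and uniformly from $\Sigma^\ell$. Label the training sequences arbitrarily, and train with step sizes $\lambda_n\to0$. There is a time $t_\ell$ such that, for all large $n$ and with probability at least $1-\beta$, the training loss falls below $\beta$ by time $t_\ell$, while until then every predicted probability on $s_0$ stays within $\beta$ of its initial value.*

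**Proof.** The variances above lie in $[1,1+g^2]$. Hence $\dot C_i(s,s)$ is at least an absolute constant times $(1+g^2)^{-1/2}$. Choose $g_0$ so that $g^2\dot C_i(s,s)\ge2$. The numbers

$$\pi_j=g^{2(j-1)}\dot C_1(s,s)\cdots\dot C_j(s,s)$$

then satisfy $\pi_1\ge2/g^2$ and $\pi_{j+1}\ge2\pi_j$. The common diagonal value $\Theta_\ell=\Theta(s,s)$ is at least a positive constant times $\pi_{\ell-1}$.

By Cauchy–Schwarz, $\dot C_i(s,s')\le\dot C_i(s,s)$. If $x_i\ne x_i'$, the correlation of $z$ and $z'$ is at most $g^2/(1+g^2)$ in absolute value. The inequality is then strict, and by compactness it holds with an extra factor $\rho=\rho(g)<1$. If $s$ and $s'$ differ in $r$ of their first $\lfloor\ell/2\rfloor$ entries, we obtain

$$|\Theta(s,s')|/\Theta_\ell=O(2^{-\ell/2}+\rho^r).$$

Thus the matrix $\Theta/\Theta_\ell$ on the $N+1$ random sequences tends in probability to the identity as $\ell\to\infty$.

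Now fix $\ell$, and consider parameters within distance $O(n^{-1/2})$ of $\theta_0$. The states change by $O(1)$ in Euclidean norm. Given $W$ and $a$, the initial vectors $\hat c_o$ and $W^Tb_j$ are Gaussian with entries of bounded variance, so their entries are $O(\log n)$ with high probability. By the backpropagation recursion, each $b_j$ changes by $O(\log n)$ in Euclidean norm. By (3), $G$ changes by $O(n^{-1/2}\log n)$.

Since $|G|=O(1)$, training stays in such a neighbourhood during any bounded time. By Gronwall's inequality, on bounded time intervals the outputs differ by $o(1)$ from the solution of

$$\frac{d}{dt}f_o(s)=-\frac1N\sum_{i=1}^N\Theta(s,s_i)\big(P(o|s_i)-1_{o=o_i}\big)$$

with the same initial values. Here $(s_i,o_i)$ are the training pairs and $P$ is the softmax of $f$.

The initial outputs are conditionally Gaussian with variance at most $1$. With probability at least $1-\beta/2$ they lie in a compact set which does not depend on $n$ or $\ell$. Rescale time by $\Theta_\ell$. If $\Theta/\Theta_\ell$ were the identity, the outputs on $s_0$ would be constant. The loss of each training pair would tend to zero, and would be below $\beta/2$ after a time which is uniform on the compact set. Continuous dependence on the coefficients gives the assertion for large $\ell$. □

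Suppose, for example, that the label is the most recent symbol. With small weights, Corollary 5.1 gives error at most $3|\Sigma|^2/N+o(1)$ at every length $\ell\ge2$. In the setting of Theorem 5.2 the training loss becomes small, but the expected probability assigned to the correct test label remains close to $1/|\Sigma|$.

## 6 Discussion

For wide tanh networks with gain $n^{-\gamma}$, we have shown that the Markovian bias determines the course of gradient descent. Each additional symbol of context is weaker in the gradient by a factor $g$, and so takes longer to learn by a factor $g^{-2}$. Between these times the network rests at a maximum likelihood Markov model. The training time thus selects the model order. This also supports the proposal of Tiňo, Čerňanský and Beňušková (2004) to use Markov models as the baseline for recurrent networks: at each stage, and on the observed contexts, the trained network coincides with such a baseline.

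The results are asymptotic in the width, and we have not optimized the logarithmic factors. They do not cover narrow networks, stochastic gradients, or gains of moderate constant size. Nor do they determine the predictions on contexts which never occur in the training set.

The main open question is what follows order $k^*$. When $1/(2\gamma)$ is not an integer, Lemma 2.3 shows that any further gain in memory requires the weights to grow by a power of $n$. A passage from definite memory machines to general finite automata, if training makes one, must take place in that later phase.
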